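# Spectral Ranking Inferences on Arbitrary Multiway Comparison Graphs: A Sharp Threshold and Efficient Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study inference on preference scores from multiway comparisons on an arbitrary fixed hypergraph with $n$ items. Let $\lambda$ be its algebraic connectivity and $n^\dagger$ its largest degree. The spectral estimator is shown to have a uniform linear expansion with remainder $O(\lambda^{-1}\log n)$, with no assumption on the balance of degrees or on how often two items meet. It is therefore asymptotically normal when $\lambda\gg\sqrt{n^\dagger}\log n$, and we construct designs on which this condition is also necessary. In the setting of Fan, Lou, Wang and Yu, the required number of comparisons per item falls from more than $\sqrt{n\log n}$ to the exact threshold $\log^2 n$. We also prove that their two-step estimator is efficient without sample splitting. Finally, we propose a refined estimator for which every score difference is asymptotically normal with the Cramér–Rao variance whenever $\lambda\gg\log^2 n$, however unbalanced the degrees. Simultaneous confidence intervals for ranks follow.

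## 1 Introduction

Rankings of products, journals, players and language models are often computed from comparisons of a few items at a time. Under Luce's choice axiom, item $i$ has a score $\theta_i^*$ and is chosen from a set with probability proportional to $e^{\theta_i^*}$. This gives the Bradley–Terry–Luce (BTL) model for pairs and the Plackett–Luce (PL) model for rankings. The analyst rarely controls which sets are compared, so confidence statements should hold for the comparison graph actually observed.

Fan, Lou, Wang and Yu (2026), henceforth FLWY, developed such a theory for the spectral estimator $\tilde\theta$. Let $n^\dagger$ and $n^\ddagger$ be the largest numbers of comparisons containing one item and one pair, respectively. Let $\lambda$ be the second smallest eigenvalue of the unnormalized graph Laplacian. Their Theorems 4.1 and 4.2 give a uniform expansion $\tilde\theta_i-\theta_i^*=J_i^*+o_P(1/\sqrt{n^\dagger})$, with an explicit linear term $J_i^*$, and asymptotic normality. For bounded scores, their assumptions require

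$$\lambda\asymp n^\dagger\qquad\text{and}\qquad n^\dagger\gg n^\ddagger\sqrt{n\log n}.\tag{1.1}$$

The graph must thus be nearly regular, an expander, and polynomially dense. This paper determines how far (1.1) can be relaxed.

### 1.1 Related literature

The spectral method was introduced for pairs by Negahban, Oh and Shah (2017). Maystre and Grossglauser (2015) extended it to multiway choices and linked it to the maximum likelihood estimator (MLE). On Erdős–Rényi graphs, Chen et al. (2019) obtained optimal entrywise rates, and Gao, Shen and Zhang (2023) obtained limiting distributions. Han and Xu (2025) proved normality of likelihood-based PL estimators on deterministic hypergraphs under balancing assumptions.

Recent work treats more general graphs in the pairwise case. Chen (2023) related the error of the MLE to the effective resistances $R_{ij}$. Lee, Makur and Singh (2026) bounded the spectral error under semi-random sampling. Yang and Ma (2026) proved an entrywise rate $\log^{3/2}n/\sqrt\lambda$ for both estimators whenever $\lambda\gtrsim\log n$. These results concern estimation error rather than distributions.

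The closest result is due to Han, Luo and Xu (2026). For the BTL MLE on any graph with $\lambda\gg\log^2n$, they bound the linearization error by $\log^2n/\lambda$. They deduce normality of a score difference under an additional balancing condition, for which $\lambda^2R_{ij}\gg\log^4n$ suffices.

### 1.2 Motivations and Contributions

#### 1.2.1 Comparison graph

Let $R=\max_{i,j}R_{ij}$, so that $R\le2/\lambda$. Theorem 4.1 expands the estimator of FLWY on any hypergraph, with remainder of order $\sqrt{R/\lambda}\,\log n$. As a result, (1.1) can be replaced for asymptotic normality by the single condition

$$\lambda\gg\sqrt{n^\dagger}\,\log n.\tag{1.2}$$

Theorem 4.3 shows that the remainder bound and (1.2) are sharp, including the logarithm. When $\lambda\asymp n^\dagger$, condition (1.2) reads $n^\dagger\gg\log^2n$.

#### 1.2.2 Efficiency of the two-step estimator

FLWY recommend a second spectral step with weights estimated from the first. They leave its analysis open when both steps use the same data, although this is the version used in their applications. Theorem 4.4 proves its efficiency when $\lambda\gg\sqrt{n^\dagger}\log^2n$, which (1.1) implies.

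#### 1.2.3 Ranking inferences with unbalanced degrees

Condition (1.2) can be destroyed by collecting more data. Suppose a few popular items are compared with many rarely seen ones. Their standard errors shrink, while the bias inherited from their opponents need not. This is an incidental parameter effect in the sense of Neyman and Scott (1948).

Theorem 4.5 removes this obstacle by a refinement of the spectral estimator. Every score difference is asymptotically normal and efficient once $\lambda\gg\log^2n$. No balancing condition is needed, unlike in FLWY, Han and Xu (2025), or Han, Luo and Xu (2026). Since $\lambda$ cannot decrease when comparisons are added, the condition survives any enlargement of the design.

#### 1.2.4 Theoretical contributions

Instead of leaving out an item, we change one comparison at a time. After rescaling by its stationary distribution, the empirical chain is balanced, and its symmetric part is an undirected Laplacian (compare Chung, 2005). This bounds the total squared influence of all comparisons by an effective resistance. Bessel's inequality then controls the source of the bias.

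We bound the bias itself with exponential test functions, adapting the derivation of concentration from a spectral gap (Gromov and Milman, 1983; Aida and Stroock, 1994). The refinement combines Le Cam's one-step idea with multiple independent folds, a device used against nonlinearity bias by Newey and Robins (2018). Here the stationarity equation is linear in $e^\theta$, so each fresh fold shrinks the existing bias and creates none.

### 1.3 Roadmap and notations

Section 2 gives the model, Section 3 the procedures, Section 4 the theorems, and Section 5 a discussion. Proofs are in the appendices.

We write $e_i$ for the coordinate vectors, $\mathbf 1$ for the vector of ones, and $B^+$ for a pseudoinverse. Functions, products and ratios of vectors are taken entrywise. Fix $\zeta\ge1$. Constants $C$, including those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $\zeta$ and the constants of Assumption 4.1. The symbol $C_0$ denotes a sufficiently large such constant. Symmetric matrices are compared as quadratic forms. We write $a\gg b$ for $b=o(a)$. "With high probability" means with probability at least $1-Cn^{-\zeta}$.

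## 2 Multiway Comparison Model and Spectral Ranking

### 2.1 Discrete choice model

Put $w=e^{\theta^*}$ and $w(A)=\sum_{i\in A}w_i$. Let $p_A$ be the vector with entries $w_i1(i\in A)/w(A)$.

The comparison sets $A_l$, $l\in\mathcal D$, are fixed and may repeat. Independently for each $l$, we observe a prescribed number of top positions of a PL ranking of $A_l$, at least one and fewer than $|A_l|$. We record this outcome as successive *choices* $(c,A)$. The first has $A=A_l$. The winner $c$ has law $p_A$ and is removed before the next choice. This covers both the top-choice data and the multi-level breaking of FLWY.

The graph enters through

$$\mathcal L=\sum_{l\in\mathcal D}\sum_{\{i,j\}\subset A_l}(e_i-e_j)(e_i-e_j)^\top,\qquad\lambda=\lambda_2(\mathcal L),\qquad R_{ij}=(e_i-e_j)^\top\mathcal L^+(e_i-e_j).$$

### 2.2 Spectral ranking

Given a positive weighting function $f$, define

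$$T=\sum_{(c,A)}\frac1{f(A)}\sum_{i\in A}(e_i-e_c)e_i^\top,\tag{2.1}$$

where the outer sum runs over all observed choices. For large $d$, the matrix $I-T^\top/d$ is the transition matrix of FLWY, and its stationary distribution solves $T\hat\pi=0$. The spectral estimator *exists* if there is a positive solution. That solution is then unique up to scale (Appendix A), and

$$\tilde\theta_i=\log\hat\pi_i-\frac1n\sum_k\log\hat\pi_k.$$

## 3 Ranking Inference Methodology

### 3.1 Uncertainty quantification

The ratio $x=\hat\pi/w$ solves $\Omega x=0$, where

$$\Omega=T\operatorname{diag}(w)=\sum_{(c,A)}\frac{w(A)}{f(A)}\{\operatorname{diag}(p_A)-e_cp_A^\top\}.$$

Set

$$L=\mathbb E\Omega,\qquad S=-\Omega\mathbf 1=\sum_{(c,A)}\frac{w(A)}{f(A)}(e_c-p_A),\qquad\Sigma=\operatorname{Cov}(S).$$

Linearization suggests that $\tilde\theta-\theta^*\approx L^+S$, with covariance $L^+\Sigma L^+$. The leading term $J_i^*=S_i/L_{ii}$ of FLWY is the diagonal approximation to $(L^+S)_i$.

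With the oracle weights $f(A)=w(A)$, the vector $S$ is the score $U=\sum_{(c,A)}(e_c-p_A)$. Both $L$ and $\Sigma$ then equal the Fisher information $\mathcal I=\mathcal I(\theta^*)$. The *two-step estimator* $\tilde\theta^{\rm TS}$ is the spectral estimator recomputed from the same data with $f(A)=\sum_{i\in A}e^{\tilde\theta_i}$.

### 3.2 A refined spectral estimator

Let $\delta=(\log^2n/\lambda)^{1/4}$ and $K=\lceil\log n\rceil+3$. Both are computable from the graph.

1. Assign each comparison independently to one of the folds $\mathcal D_0,\dots,\mathcal D_K$, with probabilities
$$\delta_0=\delta_{K-1}=\delta,\qquad\delta_1=\dots=\delta_{K-2}=\frac{\delta}{K-2},\qquad\delta_K=1-3\delta.$$
2. Compute the spectral estimator $\tilde\theta^0$ from $\mathcal D_0$, and put $v_0=e^{\tilde\theta^0}$.
3. For $k=1,\dots,K$, let $T_k$ be (2.1) on $\mathcal D_k$ with $f(A)=\sum_{i\in A}v_{0,i}$, and let $\mathcal I_k(\cdot)$ be the Fisher information of that fold. Set
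$$v_k=v_{k-1}-\operatorname{diag}(v_0)\,\mathcal I_k(\tilde\theta^0)^+\,T_kv_{k-1}.\tag{3.1}$$
4. Let $\hat\theta$ be $\log v_K$, centered to sum to zero.

The weights and the preconditioner are frozen at $v_0$. This keeps (3.1) linear in $v_{k-1}$.

### 3.3 Confidence intervals for ranks

We use the reduction of FLWY from ranks to score differences. Let $(\check\theta,\hat V)$ be either $\tilde\theta$ with the plug-in version of $L^+\Sigma L^+$, or $\hat\theta$ with $\mathcal I_K(\hat\theta)^+$. Put $\hat\sigma_{km}^2=(e_k-e_m)^\top\hat V(e_k-e_m)$.

For a nonempty set $\mathcal M$ of items, let $\mathcal Q$ be the $(1-\alpha)$ quantile of $\max_{m\in\mathcal M,\,k\ne m}|Z_k-Z_m|/\hat\sigma_{km}$, where $Z\sim N(0,\hat V)$. The interval for the rank of item $m$ is

$$\Big[\,1+\sum_{k\ne m}1(\check\theta_k-\check\theta_m>\hat\sigma_{km}\mathcal Q),\ \ n-\sum_{k\ne m}1(\check\theta_k-\check\theta_m<-\hat\sigma_{km}\mathcal Q)\Big].\tag{3.2}$$

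## 4 Theoretical Justifications

The following assumption is in force throughout.

**Assumption 4.1.** The hypergraph is connected and $\mathbf 1^\top\theta^*=0$. For fixed constants $\bar\kappa,M,C_f$, we have $\max_i\theta_i^*-\min_i\theta_i^*\le\bar\kappa$ and $2\le|A_l|\le M$. The initial weighting function is deterministic and satisfies $C_f^{-1}\le f\le C_f$.

### 4.1 Uniform expansion and asymptotic normality

Define

$$\beta=\sqrt{R/\lambda}\,\log n,\qquad\text{so that}\qquad R\log n\lesssim\beta\lesssim\frac{\log n}{\lambda}.$$

**Theorem 4.1.** If $\beta\le1/C_0$, then with high probability $\tilde\theta$ exists and

$$\|\tilde\theta-\theta^*-L^+S\|_\infty\lesssim\beta,\qquad\|\tilde\theta-\theta^*\|_\infty\lesssim\sqrt{R\log n}+\beta.$$

**Theorem 4.2.** Let $a=e_i$ or $a=e_i-e_j$ with $i\ne j$, where the indices may depend on $n$. Put $\sigma_a^2=a^\top L^+\Sigma L^+a$. Then $\sigma_a^2\asymp a^\top\mathcal L^+a\gtrsim1/n^\dagger$. If $\beta=o(\sigma_a)$, and in particular under (1.2), then

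$$a^\top(\tilde\theta-\theta^*)/\sigma_a\Rightarrow N(0,1).$$

The same holds with $\sigma_a$ evaluated at $\tilde\theta$.

The expansion of FLWY, with their own leading term, is a special case.

**Corollary 4.1.** If $\lambda\ge C_0\log n$, then with high probability

$$\|\tilde\theta-\theta^*-J^*\|_\infty\lesssim\frac{\log n+\sqrt{n^\ddagger\log n}}{\lambda}.$$

When $\lambda\asymp n^\dagger$, this is $o(1/\sqrt{n^\dagger})$ provided $n^\dagger\gg n^\ddagger\log n+\log^2n$.

The next result shows that Theorems 4.1 and 4.2 cannot be improved in general.

**Theorem 4.3.** Let $n_0\to\infty$ through even integers, and let the integers $m,k$ satisfy $C_0\le m\le n_0$ and $k\ge C_0\log n_0$. There are pairwise designs and scores with

$$n=(1+3m)n_0,\qquad n^\dagger=3mk,\qquad\lambda\asymp1/R\asymp k,\qquad\bar\kappa=\log2,$$

and a contrast $a=e_j-e_o$, such that the following hold for constant $f$.

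(i) $a^\top(\tilde\theta-\theta^*)/\sigma_a\Rightarrow N(0,1)$ if and only if (1.2) holds.

(ii) If $\lambda=o(\sqrt{n^\dagger}\log n)$, then $\|\tilde\theta-\theta^*-L^+S\|_\infty\gtrsim\beta$ with probability tending to one.

For fixed $m$, these designs have $\lambda\asymp n^\dagger$. Hence $n^\dagger\gg\log^2n$ is the exact condition for normality over nearly regular expanders with repeated comparisons allowed. Particular designs may need less.

### 4.2 Efficient estimation

**Theorem 4.4.** If $\lambda\ge C_0\log^2n$, then with high probability $\tilde\theta^{\rm TS}$ exists and

$$\|\tilde\theta^{\rm TS}-\theta^*-\mathcal I^+U\|_\infty\lesssim\frac{\log^2n}{\lambda}.$$

If $\lambda\gg\sqrt{n^\dagger}\log^2n$, then $a^\top(\tilde\theta^{\rm TS}-\theta^*)/\sqrt{a^\top\mathcal I^+a}\Rightarrow N(0,1)$ for every $a$ as in Theorem 4.2.

For the refined estimator, the remainder of each pair is small relative to that pair's own standard error. Let $U_K$ and $\mathcal I_K$ be the score and information of the last fold at $\theta^*$.

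**Theorem 4.5.** If $\lambda\ge C_0\log^2n$, then with high probability $\hat\theta$ is well defined and, simultaneously for all $a=e_i-e_j$,

$$\big|a^\top(\hat\theta-\theta^*)-a^\top\mathcal I_K^+U_K\big|\lesssim\Big(\frac{\log^2n}{\lambda}\Big)^{1/4}\sqrt{R_{ij}}.$$

If $\lambda\gg\log^2n$, then for every sequence of pairs $i\ne j$,

$$\frac{a^\top(\hat\theta-\theta^*)}{\sqrt{a^\top\mathcal I^+a}}\Rightarrow N(0,1).$$

Here $a^\top\mathcal I^+a$ is the Cramér–Rao bound for the full data.

### 4.3 Validity of the rank intervals

**Corollary 4.2.** Suppose $\lambda\gg\log^5(n|\mathcal D|)$. The intervals (3.2) based on $\hat\theta$ cover the ranks of all $m\in\mathcal M$ with probability at least $1-\alpha-o(1)$. The same is true for $\tilde\theta$ if also $\lambda\gg\sqrt{n^\dagger}\log^{3/2}n$.

## 5 Conclusion and Discussion

The spectral estimator supports normal inference on every hypergraph satisfying (1.2), and it can fail as soon as (1.2) fails. The refined estimator is efficient under connectivity alone.

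Several questions remain. We have treated $\bar\kappa$ and $M$ as constants and have not tracked their effect. The remainder in Theorem 4.4 may contain a superfluous logarithm. We also do not claim that $\lambda\gg\log^2n$ is necessary for efficient inference by an arbitrary procedure.

## Appendix A. Preliminaries

### A.1 Basic bounds

Write $\operatorname{osc}g=\max_ig_i-\min_ig_i$, and let $|g|_l$ be the oscillation of $g$ on $A_l$. Put

$$\|g\|_{\mathcal L}^2=g^\top\mathcal Lg,\quad\|a\|_*^2=a^\top\mathcal L^+a,\quad N(g)^2=\|g\|_{\mathcal L}^2+\lambda\|g\|_2^2,\quad R_l=\sum_{\{i,j\}\subset A_l}R_{ij}.$$

The first two seminorms are dual norms on $\mathbf 1^\perp$. We use freely that

$$\sum_l|g|_l^2\le\|g\|_{\mathcal L}^2\lesssim\sum_l|g|_l^2,\qquad|g_i-g_j|\le\sqrt{R_{ij}}\|g\|_{\mathcal L},\qquad\|a\|_*\le\min\Big\{\frac{\|a\|_2}{\sqrt\lambda},\sqrt R\|a\|_1\Big\}.$$

The $\ell_1$ bound holds because $e_i-\mathbf 1/n$ is an average of the vectors $e_i-e_j$.

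Let $\Omega_l$ be the contribution of comparison $l$ to $\Omega$. Put $\Xi_l=\mathbb E\Omega_l-\Omega_l$ and $\Xi=\sum_l\Xi_l$. Then $\Omega=L-\Xi$ and $S=\Xi\mathbf 1$. Let $D$ be a value of $\Omega_l$ or $\Xi_l$, or a difference of two values. It has bounded entries, is supported on $A_l\times A_l$, and has zero column sums. Hence

$$|u^\top Dy|\lesssim|u|_l\|y\|_\infty.\tag{A.1}$$

Given $A$, the matrix $\operatorname{diag}(p_A)-e_cp_A^\top$ has mean $\operatorname{diag}(p_A)-p_Ap_A^\top$. Thus $\mathbb E\Omega_l$ is a Laplacian giving weight $\asymp1$ to every pair in $A_l$. Within a comparison, the summands of $S$ are martingale differences. It follows that

$$L\asymp\Sigma\asymp\mathcal I\asymp\mathcal L.$$

The $l$th quadratic form in each of $L,\Sigma,\mathcal I$, evaluated at $u$, is Lipschitz in $\theta$ with constant $C|u|_l^2$. So replacing $\theta^*$ by a nearby $\theta$ changes these matrices by a factor $1+O(\|\theta-\theta^*\|_\infty)$. We call this *plug-in stability*.

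Call $H=\sum_{i\ne j}Q_{ij}(e_i-e_j)e_i^\top$ *admissible* if $Q_{ij}\ge0$ and $\sum Q_{ij}(g_i-g_j)^2\gtrsim\|g\|_{\mathcal L}^2$ for all $g$. The matrix $L$ is admissible. So is $\Omega$, for every outcome, since the first choice in a comparison links all its items to the winner.

Such an $H$ has a nonzero nonnegative null vector, because $-H^\top$ is a Markov generator. Also,

$$g^\top Hg=\tfrac12\sum Q_{ij}(g_i-g_j)^2+\tfrac12(g^2)^\top H\mathbf 1.\tag{A.2}$$

Applied to $H\operatorname{diag}(x)$, this shows that a positive null vector $x$ spans the null space.

### A.2 Concentration

A prime denotes a quantity recomputed after changing the outcome of one comparison $l$. For a function $Z$ of the data, let

$$\Gamma(Z)^2=\sum_l\max(Z'-Z)^2,$$

where the maximum is over the possible outcomes of comparison $l$. Write $\|Z\|_{(p)}=(\mathbb E|Z|^p)^{1/p}$. Theorem 2 of Boucheron et al. (2005) gives, for any function of independent outcomes and $p\ge2$,

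$$\|Z-\mathbb EZ\|_{(p)}\le4\sqrt p\,\|\Gamma(Z)\|_{(p)}.\tag{A.3}$$

In particular, suppose $Y_l$ is a centered function of outcome $l$ with $\|Y_l\|\le b_l$ in a Euclidean seminorm. Then

$$\Big\|\,\big\|\textstyle\sum_lY_l\big\|\,\Big\|_{(p)}\lesssim\Big(p\sum_lb_l^2\Big)^{1/2}.\tag{A.4}$$

We set $q=(\zeta+4)\log n$. By Markov's inequality, $|Z|\le e\|Z\|_{(q)}$ except with probability $n^{-\zeta-4}$. This suffices for all union bounds below.

### A.3 Deterministic lemmas

**Lemma A.1.** Suppose $0\le b_l\le\gamma/\lambda$ and $\sum_{l:A_l\subset B}b_l\le\gamma|B|$ for every set $B$ of items. Then, for all $g$,

$$\sum_lb_l\max_{A_l}g^2\le\frac{2\gamma}{\lambda}N(g)^2.$$

*Proof.* Use $\max_{A_l}g^2\le2\min_{A_l}g^2+2|g|_l^2$, together with

$$\sum_lb_l\min_{A_l}g^2=\int_0^\infty\sum_{l:A_l\subset\{g^2>s\}}b_l\,ds\le\gamma\|g\|_2^2.\qquad\square$$

**Lemma A.2.** Let $s>0$. If both $g=e^{sy}$ and $g=e^{-sy}$ satisfy $\|g\|_{\mathcal L}\le N(g)/3$, then $\operatorname{osc}y\le s^{-1}\log(4n)$.

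*Proof.* We may assume that $0$ is a median of $y$. The hypothesis says $\|g\|_{\mathcal L}^2\le\lambda\|g\|_2^2/8$. The vector $(g-\mathbf 1)_+$ vanishes on at least half of the items, so its projection on $\mathbf 1$ carries at most half of its squared norm. Therefore

$$\|(g-\mathbf 1)_+\|_2^2\le\frac2\lambda\|g\|_{\mathcal L}^2\le\frac14\|g\|_2^2.$$

Thus $\|g\|_2\le\sqrt n+\|g\|_2/2$, and $\max g\le2\sqrt n$ for both signs. $\square$

**Lemma A.3.** Let $L_1\gtrsim\mathcal L$ be a Laplacian with nonnegative edge weights. Suppose $L_1y=\sum_l\eta_l$, where $\eta_l\perp\mathbf 1$ is supported on $A_l$. If $b_l=\|\eta_l\|_1^2$ satisfies the hypotheses of Lemma A.1, then $\operatorname{osc}y\lesssim\sqrt{\gamma/\lambda}\,\log n$.

*Proof.* Let $g=e^{sy}$ with $s>0$. The Cauchy–Schwarz inequality for $\int e^t\,dt$ gives $(y_i-y_j)(g_i^2-g_j^2)\ge(2/s)(g_i-g_j)^2$. By Lemma A.1,

$$s^{-1}\|g\|_{\mathcal L}^2\lesssim(g^2)^\top L_1y\le2\sum_l\|\eta_l\|_1|g|_l\max_{A_l}g\lesssim\sqrt{\gamma/\lambda}\,\|g\|_{\mathcal L}N(g).$$

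The same holds for $-y$. Apply Lemma A.2 with $s=\sqrt{\lambda/\gamma}/C$. $\square$

## Appendix B. Proofs for the Spectral Estimator (Section 4.1)

### B.1 The effect of one comparison

Assume $\beta\le1/C_0$, so that $R\log n$ is small. Fix an item $o$ and $t\in[0,1]$. The matrix $\Omega^t=L-t\Xi=(1-t)L+t\Omega$ is admissible. If it has a positive null vector, let $x$ be the one with $x_o=1$, and put

$$X=\operatorname{diag}(x),\qquad h=\log x,\qquad F=R\log\sum_{i,j}e^{(h_i-h_j)/R}.$$

Then $\max\{\operatorname{osc}h,R\log n\}\le F\le\operatorname{osc}h+2R\log n$. If there is no positive null vector, put $x=\mathbf 1$ and $F=\infty$.

**Lemma B.1.** Consider data with $F\le4$, and let $H=\Omega^tX$.

(i) For all $g$, $\|g\|_{\mathcal L}\lesssim\|H^\top g\|_*$. For each $a\perp\mathbf 1$ there is a unique $\hat u_a\perp\mathbf 1$ with $H^\top\hat u_a=a$.

(ii) After changing outcome $l$, a positive null vector still exists. It can be written as $Xr$, where

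$$\|r-\mathbf 1\|_\infty\lesssim R,\qquad a^\top r=\hat u_a^\top D_lXr\ \ \text{for all }a\perp\mathbf 1,\qquad D_l=\Omega^t-(\Omega^t)'.$$

In particular, $|a^\top r|\lesssim|\hat u_a|_l$.

*Proof.* We have $x\asymp1$ and $H\mathbf 1=H^\top\mathbf 1=0$. By (A.2),

$$\|g\|_{\mathcal L}^2\lesssim g^\top H^\top g\le\|g\|_{\mathcal L}\|H^\top g\|_*.$$

So $H^\top$ is a bijection of $\mathbf 1^\perp$, which proves (i).

Let $Xr$ be a nonnegative null vector of $(\Omega^t)'$, scaled so that $\max r=1$. Then $Hr=D_lXr$, which gives the identity in (ii). For $a=e_i-e_j$, (A.1) and part (i) give $|r_i-r_j|\lesssim|\hat u_a|_l\lesssim R$. Hence $\|r-\mathbf 1\|_\infty\lesssim R$ and $r>0$. $\square$

For $a=e_i-e_j$ we have $a^\top(h'-h)=(1+O(R))\,a^\top r$. Therefore, on $\{F\le4\}$,

$$\Gamma(h_i-h_j)\lesssim\sqrt{R_{ij}},\qquad\|h'-h\|_\infty\lesssim R,\qquad|h'-h|_l\lesssim R_l.\tag{B.1}$$

Let $\Delta_{ij}$ be the change in $h_i-h_j$. Then $F'-F=R\log\sum\pi_{ij}e^{\Delta_{ij}/R}$, for probability weights $\pi_{ij}\propto e^{(h_i-h_j)/R}$ that do not depend on $l$. Since $|\Delta_{ij}|\lesssim R$, we get $|F'-F|\lesssim\sum\pi_{ij}|\Delta_{ij}|$. Hence $|F'-F|\lesssim R$ and $\Gamma(F)\lesssim\sqrt R$ on $\{F\le4\}$.

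If $F>4$, then $F'>3$, since otherwise the same bound would apply at the changed data. Introduce the cutoff

$$\chi=\min\{1,(3-F)_+\},\qquad z=\chi x.$$

For all data and every function $Z$, we now have

$$\Gamma(F\wedge3)\lesssim\sqrt R,\qquad\Gamma(\chi)\lesssim\sqrt R\,1(1<F\le4),\qquad\Gamma(\chi Z)\le\{\Gamma(Z)+|Z|\Gamma(\chi)\}1(F\le4).\tag{B.2}$$

Consequently,

$$\Gamma(z_i)\lesssim\sqrt{R_{io}}+\sqrt R\,1(F>1),\qquad\|z'-z\|_\infty\lesssim R.\tag{B.3}$$

### B.2 Proof of Theorem 4.1

*Step 1: the mean.* Let $\mu=\mathbb Ez$. The identity $Lz=t\Xi z$ holds for all data, so

$$L\mu=\sum_l\eta_l,\qquad\eta_l=t\,\mathbb E[\Xi_lz].$$

Each $\eta_l$ is supported on $A_l$ and sums to zero. Put $z_{i,l}=\mathbb E[z_i\mid\text{outcome }l]-\mu_i$. Since $\Xi_l$ is bounded, centered, and a function of outcome $l$,

$$\|\eta_l\|_1^2\lesssim\sum_{i\in A_l}\mathbb Ez_{i,l}^2.$$

By (B.3), $|z_{i,l}|\lesssim R$. The variables $z_{i,l}$, $l\in\mathcal D$, are projections of $z_i-\mu_i$ on mutually orthogonal subspaces. Bessel's inequality and (A.3) give $\sum_l\mathbb Ez_{i,l}^2\le\operatorname{Var}(z_i)\lesssim R$. Thus

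$$\|\eta_l\|_1^2\lesssim R^2\lesssim R/\lambda,\qquad\sum_{l:A_l\subset B}\|\eta_l\|_1^2\lesssim R|B|.\tag{B.4}$$

Lemma A.3 yields $\operatorname{osc}\mu\lesssim\beta$, for every $t$.

*Step 2: the cutoff is rarely active.* Put $\varepsilon=\beta+\sqrt{R\log n}$. On $\{F\le2\}$ we have $z=x$, and therefore $F\lesssim\beta+\|z-\mu\|_\infty$. By (A.3) and (B.3),

$$\mathbb E\|z-\mu\|_\infty\le n^{1/q}\max_i\|z_i-\mu_i\|_{(q)}\lesssim\sqrt{qR}.$$

Hence $\mathbb E[F\,1(F\le2)]\lesssim\varepsilon$.

Let $\psi(t)=\mathbb E(F\wedge3)$, and suppose $\psi(t)\le1/2$. Applying (A.3) to $F\wedge3$ with $p=1/(CR)$ gives

$$\mathbb P(F>1)\le e^{-1/(CR)}.\tag{B.5}$$

It follows that $\psi(t)\le C\varepsilon+3e^{-1/(CR)}\le1/4$.

We claim that $F\wedge3$ is continuous in $t$ for each outcome. Where a positive null vector exists, it spans the null space, and continuity follows from compactness of the probability simplex. Where none exists, every limit point of nearby stationary distributions has a zero entry, so $F\to\infty$.

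Thus $\psi$ is continuous and takes no value in $(1/4,1/2]$. Since $\psi(0)=2R\log n\le1/4$, we conclude that $\psi(1)\le1/4$. From now on $t=1$. Then (B.5) holds, and (A.3) gives

$$\|F\wedge3\|_{(q)}\lesssim\varepsilon.\tag{B.6}$$

This proves existence and the second bound of the theorem.

*Step 3: the remainder.* Fix $a=e_i-e_j$, and put

$$u=L^+a,\qquad v=\Xi^\top u,\qquad\rho=a^\top h-u^\top S.$$

By (A.1) and (A.4),

$$\|u^\top S\|_{(p)}+\big\|\|v\|_2\big\|_{(p)}\lesssim\sqrt{pR_{ij}}.\tag{B.7}$$

On $\{F\le4\}$ we have $H^\top(\hat u_a-u)=(I-X)a+Xv$ and $\|x-\mathbf 1\|_\infty\lesssim F$. Lemma B.1(i) gives

$$\|\hat u_a-u\|_{\mathcal L}\lesssim\sqrt R\,F+\|v\|_2/\sqrt\lambda.$$

Since $S'-S=D_l\mathbf 1$, Lemma B.1(ii) gives

$$\rho'-\rho=(\hat u_a-u)^\top D_l\mathbf 1+\hat u_a^\top D_l(x-\mathbf 1)+O(R|\hat u_a|_l).$$

Hence $\Gamma(\rho)\lesssim\sqrt R\,F+\|v\|_2/\sqrt\lambda$ on $\{F\le4\}$. Combining (A.3), (B.2), (B.6) and (B.7),

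$$\|\chi\rho-\mathbb E(\chi\rho)\|_{(q)}\lesssim\sqrt q\,\big(\sqrt R\,\varepsilon+\sqrt{qR/\lambda}\big)\lesssim\beta.$$

For the mean, note that $|\chi a^\top h-a^\top z|\lesssim(F\wedge3)^2$ and $\mathbb ES=0$. Therefore

$$|\mathbb E(\chi\rho)|\le|a^\top\mu|+C\varepsilon^2+|\mathbb E[(1-\chi)u^\top S]|\lesssim\beta+\sqrt R\,e^{-1/(CR)}\lesssim\beta.$$

A union bound over pairs gives $\operatorname{osc}(h-L^+S)\lesssim\beta$ with high probability. The vector $\tilde\theta-\theta^*-L^+S$ has the same oscillation and sums to zero. $\square$

### B.3 Proofs of Theorem 4.2 and Corollary 4.1

Since $L\asymp\Sigma\asymp\mathcal L$, the vector $u=L^+a$ satisfies $\sigma_a\asymp\|u\|_{\mathcal L}\asymp\|a\|_*$. Testing $a$ against $e_i-\mathbf 1/n$ gives $\|a\|_*^2\gtrsim1/\mathcal L_{ii}\gtrsim1/n^\dagger$.

As $\sigma_a\lesssim\sqrt R$, the condition $\beta=o(\sigma_a)$ forces $\lambda\gg\log^2n$. So Theorem 4.1 applies and its remainder is negligible. The independent summands of $u^\top S/\sigma_a$ are bounded by $C|u|_l/\sigma_a\lesssim\sqrt R\to0$. Lindeberg's theorem and plug-in stability prove Theorem 4.2.

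For the corollary, write $(L^+S)_i-J_i^*=u^\top S$ with $u=L^+e_i-e_i/L_{ii}$. Since $L_{ii}=\sum_{j\ne i}|L_{ij}|\gtrsim\lambda$ and $|L_{ij}|\lesssim n^\ddagger$ for $j\neq i$,

$$\|u\|_{\mathcal L}^2\lesssim\|e_i-Le_i/L_{ii}\|_*^2\le\frac{\sum_{j\ne i}L_{ij}^2}{\lambda L_{ii}^2}\lesssim\frac{n^\ddagger}{\lambda^2}.$$

Now apply (A.4) and Theorem 4.1. $\square$

### B.4 Proof of Theorem 4.3

*The design.* Take a 3-regular expander $\mathcal H$ on $n_0$ *base* items. Fix a root $o$, and let $d(i)$ be the distance from $o$ to $i$. A farthest item $j_0$ has $d(j_0)\asymp\log n_0\asymp\log n$. Put $a=e_{j_0}-e_o$.

Orient each edge $(i,j)$ so that $d(i)\le d(j)$. Replace it by $m$ paths $i,i',j',j$, each with two new items. The values of $w$ along a path are $(1,1,2,1)$ if $d(i)<d(j)$, and $(1,1,1,1)$ otherwise. Compare each adjacent pair $k$ times. Common rescalings of $w$ and of $f$ are immaterial, so we take $f=1$.

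For any $g$, the Cauchy–Schwarz inequality along each path gives $\sum_{(i,j)\in\mathcal H}(g_i-g_j)^2\le3\|g\|_{\mathcal L}^2/(mk)$. If $\bar g$ is the mean over base items, expansion gives

$$\sum_{i\text{ base}}(g_i-\bar g)^2\lesssim\frac{\|g\|_{\mathcal L}^2}{mk}.$$

Thus $R_{ij}\asymp1/(mk)$ for distinct base items. Each new item has one base neighbor, and each base item has $3m$ neighbors. Hence $\|g-\bar g\mathbf 1\|_2^2\lesssim\|g\|_{\mathcal L}^2/k$, that is, $\lambda\gtrsim k$. New items have degree $2k$, so $1/(2k)\le R\le2/\lambda$. Therefore $\lambda\asymp1/R\asymp k$ and $\beta\asymp\log n/k$.

By (A.3), (B.3) and (B.5), every base item satisfies

$$\operatorname{Var}(z_i)\lesssim\frac1{mk}+\frac{e^{-k/C}}k\lesssim\frac1{mk}.\tag{B.8}$$

*Eliminating the new items.* On one path, let $\hat p_r$ be the fraction of comparisons on link $r=1,2,3$ won by the right endpoint, and let $\hat q_r=1-\hat p_r$. Put

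$$\hat Z=\hat p_2\hat p_3+\hat q_1\hat p_3+\hat q_1\hat q_2,\qquad Y^+=\frac{k\hat p_1\hat p_2\hat p_3}{\hat Z},\qquad Y^-=\frac{k\hat q_1\hat q_2\hat q_3}{\hat Z},$$

with $Y^\pm=0$ if $\hat Z=0$. Always $0\le Y^\pm\le k$. If $\hat Z=0$, some set of new items has an entrance but no exit, and the estimator does not exist.

At stationarity, the net flow is the same on the three links. Multiply its three expressions by $\hat p_2\hat p_3$, $\hat q_1\hat p_3$ and $\hat q_1\hat q_2$, respectively, and add. The interior terms cancel, so the net flow from $i$ to $j$ is $x_iY^+-x_jY^-$.

The $\hat p_r$ are independent binomial proportions with exponential tails. Taylor expansion gives $\mathbb EY^\pm\asymp k$ and $\operatorname{Var}(Y^\pm)\lesssim k$. On paths with equal scores, $\mathbb EY^+=\mathbb EY^-$ by symmetry.

On the other paths the means are $(p_1,p_2,p_3)=(1/2,2/3,1/3)$. The polynomial $W=\hat p_1\hat p_2\hat p_3-\hat q_1\hat q_2\hat q_3$ has mean exactly zero. At the means,

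$$\hat Z=\tfrac59,\qquad\partial_rW=\frac1{9p_r(1-p_r)},\qquad\sum_r\partial_r\hat Z=-\tfrac23-\tfrac16+\tfrac76=\tfrac13.$$

Therefore

$$\mathbb E(Y^+-Y^-)=-\frac{k\operatorname{Cov}(W,\hat Z)}{(5/9)^2}+O(k^{-1/2})=-\frac3{25}+O(k^{-1/2}).$$

So $\mathbb EY^+/\mathbb EY^-=e^{-b}$ for some $b>0$ with $b\asymp1/k$.

*The bias.* For an edge $\mathsf e=(i,j)$, let $Y_{\mathsf e}^\pm$ be the sums over its $m$ paths. Put $\nu_i=e^{-b\,d(i)}\asymp1$. Then $\nu_i\mathbb EY_{\mathsf e}^+=\nu_j\mathbb EY_{\mathsf e}^-\asymp mk$. For all data,

$$\sum_{\mathsf e=(i,j)}(z_iY_{\mathsf e}^+-z_jY_{\mathsf e}^-)(e_i-e_j)=0.$$

By (B.8), $\operatorname{Cov}(z_i,Y_{\mathsf e}^+)$ and $\operatorname{Cov}(z_j,Y_{\mathsf e}^-)$ are $O(1)$. Take expectations and divide by $mk$. This gives $L_1(\mu/\nu)=\sum_{\mathsf e}\eta_{\mathsf e}$ on the base items, where $L_1$ is a Laplacian on $\mathcal H$ with weights $\asymp1$ and $\eta_{\mathsf e}=O(1/(mk))(e_i-e_j)$.

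Lemma A.3, applied on $\mathcal H$, gives $\operatorname{osc}(\mu/\nu)\lesssim\log n/(mk)$. Since $\mu_o\le1=\nu_o$ and $m\ge C_0$,

$$\mu_{j_0}\le e^{-b\,d(j_0)}\Big(1+\frac{C\log n}{mk}\Big)\le1-\frac\beta C.\tag{B.9}$$

*Conclusion.* We have $\sigma_a\asymp(n^\dagger)^{-1/2}$. With probability tending to one, $a^\top(\tilde\theta-\theta^*)=\log z_{j_0}$.

Suppose the convergence in (i) holds. Then $(z_{j_0}-1)/\sigma_a\Rightarrow N(0,1)$. This sequence is tight and, by (B.8), has bounded variance. So its second moments are bounded and its mean tends to zero. By (B.9), $\beta=o(\sigma_a)$, which is (1.2). The converse is Theorem 4.2.

In case (ii), $\sigma_a=o(\beta)$. Chebyshev's inequality and (B.9) give $\log z_{j_0}\le-\beta/C$ with probability tending to one, while $a^\top L^+S=o_P(\beta)$. $\square$

## Appendix C. Proofs for Efficient Estimation (Section 4.2)

Assume $\lambda\ge C_0\log^2n$, and keep the notation of Appendix B with $t=1$. By (B.5),

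$$\|1(F>1)\|_{(8q)}\le1/n.\tag{C.1}$$

### C.1 Local variation of the error

**Lemma C.1.** Put $\gamma_l=|\mu|_l^2+qR_l$.

(i) We have $\big\||h|_l1(F\le4)\big\|_{(4q)}\lesssim\sqrt{\gamma_l}$. With high probability, $|h|_l^2\lesssim\gamma_l$ for all $l$.

(ii) For all $g$, $\sum_l\gamma_l\max_{A_l}g^2\lesssim\lambda^{-1}\log n\,N(g)^2$. In particular, $\sum_l\gamma_l\lesssim n\log n$.

*Proof.* (i) Let $a=e_i-e_j$ and $Y=|a^\top x|1(F\le4)$. From $a^\top x=x_j(e^{a^\top h}-1)$, (B.1) and (B.2),

$$\Gamma(a^\top z)\lesssim\sqrt{R_{ij}}+\sqrt R\,Y.$$

With $u,v$ as in (B.7), we have $a^\top x=u^\top Lx=v^\top x$ when $F<\infty$. Hence $Y\le|a^\top z|+C\sqrt n\|v\|_21(F>1)$. By (A.3), (B.7), (C.1) and Hölder's inequality,

$$\|Y\|_{(4q)}\le|a^\top\mu|+C\sqrt{qR_{ij}}+C\sqrt{qR}\,\|Y\|_{(4q)}.$$

The last term can be absorbed on the left. Since $|a^\top h|1(F\le4)\lesssim Y$, both claims follow. The second needs only a union bound over pairs of items.

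(ii) Let $\mathcal L_B\preceq\mathcal L$ be the Laplacian of the comparisons contained in $B$. Then

$$\sum_{l:A_l\subset B}R_l=\operatorname{tr}(\mathcal L^+\mathcal L_B)\le\operatorname{rank}\mathcal L_B\le|B|.$$

Also $R_l\lesssim1/\lambda$, so Lemma A.1 handles the terms $qR_l$.

For the other terms we use a Caccioppoli-type estimate. Put $b=\mu-\mu_o\mathbf 1$, so that $\|b\|_\infty\lesssim\beta$, and let $J^2=\sum_l|b|_l^2\max_{A_l}g^2$. We have

$$(bg^2)^\top Lb=\tfrac12\sum_{i<j}|L_{ij}|\big\{(b_i-b_j)^2(g_i^2+g_j^2)+(b_i^2-b_j^2)(g_i^2-g_j^2)\big\}\ge J^2/C-C\beta J\|g\|_{\mathcal L}.$$

Here we used that the item maximizing $g^2$ on $A_l$ differs in $b$ by at least $|b|_l/2$ from some other item of $A_l$. On the other hand, $Lb=\sum_l\eta_l$. By (B.4) and Lemma A.1,

$$(bg^2)^\top Lb\le\sum_l\|\eta_l\|_1\max_{A_l}|g|\,\Big(|b|_l\max_{A_l}|g|+2\|b\|_\infty|g|_l\Big)\lesssim\beta N(g)\{J+\beta N(g)\}.$$

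Thus $J\lesssim\beta N(g)$. Finally, $\beta^2\lesssim\log n/\lambda$. $\square$

### C.2 Proof of Theorem 4.4

Let $x,h$ belong to the first-step estimator. Let $x^\circ,h^\circ,\gamma_l^\circ$ belong to the estimator with oracle weights. Theorem 4.1 expands the latter as $\mathcal I^+U+O(\beta)$, so it suffices to compare it with $\tilde\theta^{\rm TS}$.

*Step 1: the residual.* Up to a scalar, the second step uses

$$\hat\Omega=\sum_{(c,A)}\frac{\operatorname{diag}(p_A)-e_cp_A^\top}{p_A^\top x}.$$

Put $\varrho=\hat\Omega x^\circ$. Subtracting $x_i^{-1}$ times the $i$th oracle equation gives

$$\varrho_i=\frac{x_i^\circ}{x_i}\sum_{(c,A):\,i\in A}\frac{x_i-p_A^\top x}{p_A^\top x}\Big(p_{A,i}-1(c=i)\frac{p_A^\top x^\circ}{x_i^\circ}\Big).$$

Fix $i$. Let $y_l$ be the sum of $\{p_{A,i}-1(c=i)\}(e_i-p_A)$ over the choices in comparison $l$ with $i\in A$. The vectors $y_l$ are independent, centered, bounded, orthogonal to $\mathbf 1$, and supported on $A_l$. They vanish unless $i\in A_l$. Put $y=\sum_ly_l$ and $V=y^\top x/x_i$. When $x,x^\circ\asymp1$,

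$$|\varrho_i|\lesssim|V|+\sum_{l:\,i\in A_l}\big(|h|_l^2+|h^\circ|_l^2\big).\tag{C.2}$$

*Step 2: bounding $V$.* Put

$$m_i=\sum_{l:\,i\in A_l}\gamma_l,\qquad W^2=1(F\le4)\sum_{l:\,i\in A_l}|h|_l^2.$$

Since $\|y_l\|_*^2\lesssim R_l$, (A.4) and Lemma C.1 give

$$\|W\|_{(4q)}+\big\|\|y\|_*\big\|_{(4q)}\lesssim\sqrt{m_i}.$$

On $\{F\le4\}$, with $r$ from Lemma B.1,

$$V'-V=(y_l'-y_l)^\top x'/x_i'+b^\top r/r_i,$$

where $b\perp\mathbf 1$ is defined by $b^\top g=\sum_jy_j(x_j/x_i)(g_j-g_i)$ and $y_j$ denotes the $j$th entry of $y$. By (B.1), the first term is $O(|h|_l+R_l)1(i\in A_l)$. For the second, $|b^\top g-y^\top g|\lesssim W\|g\|_{\mathcal L}$, so $\|b\|_*\lesssim\|y\|_*+W$. Lemma B.1 therefore gives

$$\Gamma(V)\lesssim\|y\|_*+W+\sqrt{m_i}.$$

On the same event, $|V|\lesssim\|y\|_*\|h\|_{\mathcal L}$. Hölder's inequality, Lemma C.1 and (C.1) give

$$\|V\Gamma(\chi)\|_{(q)}\lesssim\sqrt{m_i}\,\sqrt{n\log n}/n.$$

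By (B.2), $\|\Gamma(\chi V)\|_{(q)}\lesssim\sqrt{m_i}$.

To bound the mean, resample outcome $l$ independently. Then $\mathbb E[\chi'y_l^\top x'/x_i']=0$, so (B.1) gives

$$|\mathbb E[\chi y_l^\top x/x_i]|\lesssim\mathbb E\big[|\chi-\chi'|\,|h|_l1(F\le4)\big]+R_l.$$

Summing over the comparisons containing $i$ yields $|\mathbb E(\chi V)|\lesssim\mathbb E[\Gamma(\chi)W]+m_i$. By (A.3), $\|\chi V\|_{(q)}\lesssim m_i+q$.

Insert this in (C.2). With high probability, $|\varrho_i|\lesssim q+\sum_{l:\,i\in A_l}(\gamma_l+\gamma_l^\circ)$ for all $i$. Lemma C.1(ii) then gives

$$\sum_i|\varrho_i|g_i^2\lesssim\frac{\log n}\lambda N(g)^2\qquad\text{for all }g.\tag{C.3}$$

*Step 3: a deterministic comparison.* For $\tau>0$, write

$$\hat\Omega\operatorname{diag}(x^\circ)+\tau\mathcal L=\sum_{i\ne j}Q_{ij}(e_i-e_j)e_i^\top.$$

This matrix is admissible uniformly in $\tau$ and maps $\mathbf 1$ to $\varrho$. Its chain is irreducible, so it has a positive null vector $r$.

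Let $|s|\ge2$ and $g=r^{s/2}$. Bernoulli's inequality $t^{s/2}\ge1+\frac s2(t-1)$, at $t=r_i/r_j$, gives

$$(g_i-g_j)^2\le s\,r_i(r_i^{s-1}-r_j^{s-1})-(s-1)(g_i^2-g_j^2).$$

Multiply by $Q_{ij}$ and sum. The first term on the right sums to zero because $r$ is a null vector. By (C.3),

$$\|g\|_{\mathcal L}^2\lesssim|s|\,|\varrho^\top g^2|\lesssim|s|\frac{\log n}\lambda N(g)^2.$$

Lemma A.2 with $|s|=\lambda/(C\log n)$ gives $\operatorname{osc}\log r\lesssim\log^2n/\lambda$. Normalize $r_o=1$ and let $\tau\downarrow0$ along a subsequence. The limit gives a positive null vector $x^\circ r$ of $\hat\Omega$ with the same bound on $r$. This proves the expansion. Normality follows as in Section B.3. $\square$

### C.3 Proof of Theorem 4.5

Put $\epsilon=\sqrt{\log n/(\delta\lambda)}=\sqrt{\delta^3/\log n}$.

*Step 1: the folds.* We use the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1). If independent positive semidefinite matrices of order $d$ have norm at most $b$ and their means sum to $sI$, then their sum lies between $sI/2$ and $2sI$ except with probability $2de^{-s/(8b)}$.

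Apply this on $\mathbf 1^\perp$ to the Laplacians $\mathcal L_k$ of the folds, conjugated by $(\mathcal L^+)^{1/2}$. Here $b\le\max_lR_l\lesssim1/\lambda$ and $\delta_k\lambda\gtrsim\delta^{-3}\log n$. With high probability,

$$\tfrac12\delta_k\mathcal L\preceq\mathcal L_k\preceq2\delta_k\mathcal L\qquad(0\le k\le K).$$

Condition on such a split. Summing over $k<K$ shows that $\mathcal I_K=(1+O(\delta))\mathcal I$.

Fold 0 has connectivity $\asymp\delta^{-3}\log^2n$, so Theorem 4.1 and Lemma C.1 apply to it. Put $\phi=v_0/w$. We have

$$|(\phi-\mathbf 1)g|_l\le\|\phi-\mathbf 1\|_\infty|g|_l+|\phi|_l\max_{A_l}|g|.$$

Square, sum over $\mathcal D_0$, and use $\mathcal L_0\asymp\delta\mathcal L$. With high probability,

$$\|\phi-\mathbf 1\|_\infty\lesssim\epsilon,\qquad\|(\phi-\mathbf 1)g\|_{\mathcal L}\lesssim\epsilon N(g)\quad\text{for all }g.\tag{C.4}$$

In particular, $\|\phi\|_{\mathcal L}\lesssim\epsilon\sqrt{\lambda n}$. We now also condition on fold 0.

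*Step 2: contraction.* For $k\ge1$, write $T_k\operatorname{diag}(w)=L_{(k)}-\Xi_{(k)}$, where $L_{(k)}$ is the conditional mean. Put

$$G_k=\operatorname{diag}(\phi)\,\mathcal I_k(\tilde\theta^0)^+,\qquad B_k=I-G_kL_{(k)}.$$

These matrices are fixed under our conditioning. The vectors $x^{(k)}=v_k/w$ satisfy

$$x^{(k)}=B_kx^{(k-1)}+G_k\Xi_{(k)}x^{(k-1)},\qquad x^{(0)}=\phi.$$

Both $L_{(k)}$ and $\mathcal I_k(\tilde\theta^0)$ equal $(1+O(\epsilon))\mathcal I_k$, where $\mathcal I_k=\mathcal I_k(\theta^*)\asymp\delta_k\mathcal L$. Also $N(g)\le\sqrt2\|g\|_{\mathcal L}$ for $g\perp\mathbf 1$. Hence (C.4) gives, with $\vartheta=C\epsilon$,

$$\|(G_k-\mathcal I_k^+)y\|_{\mathcal L}\lesssim\frac\epsilon{\delta_k}\|y\|_*,\qquad\|B_kg\|_{\mathcal L}\le\vartheta\|g\|_{\mathcal L}.\tag{C.5}$$

For $a=e_i-e_j$, unrolling the recursion gives

$$a^\top x^{(k)}=a^\top B_k\cdots B_1\phi+\sum_{m=1}^ku_{km}^\top\Xi_{(m)}x^{(m-1)},\qquad u_{km}=(B_k\cdots B_{m+1}G_m)^\top a.\tag{C.6}$$

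By (C.5) and duality, $\|u_{km}\|_{\mathcal L}\lesssim\vartheta^{k-m}\sqrt{R_{ij}}/\delta_m$. Given the earlier folds, the $m$th term is a sum of independent centered variables. Apply (A.1) and (A.4), using $\sum_{l\in\mathcal D_m}|u|_l^2\le2\delta_m\|u\|_{\mathcal L}^2$. With high probability, for all pairs and all $k$, the terms of (C.6) are bounded by the corresponding terms of

$$C\sqrt{R_{ij}}\Big\{\vartheta^k\epsilon\sqrt{\lambda n}+\sum_{m=1}^k\vartheta^{k-m}\sqrt{\frac{\log n}{\delta_m}}\,\|x^{(m-1)}\|_\infty\Big\}.\tag{C.7}$$

*Step 3: size of the iterates.* The recursion preserves $\sum_ix_i^{(k)}/\phi_i=n$. So a weighted average of $x^{(k)}$ equals $1+O(\epsilon)$. With $o_k=\operatorname{osc}x^{(k)}$, this gives

$$\|x^{(k)}-\mathbf 1\|_\infty\le C\epsilon+o_k.$$

Since $R\log n/\delta_m\lesssim\delta^3$ is small, (C.7) implies

$$o_k\le16^{-k}\sqrt n+\sum_{m=1}^k16^{-(k-m+1)}(2+o_{m-1}).$$

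By induction, $o_k\le1+4^{-k}\sqrt n$. As $\sqrt n\le4^{K-3}$, we obtain $\|x^{(m-1)}\|_\infty\le4^{K+1-m}$ for $m\le K$.

Now take $k=K-1$ in (C.7). Inside the braces, the initial term and the term $m=K-1$ are $O(\sqrt{\log n/\delta})$. The remaining terms sum to $O(\vartheta\sqrt{K\log n/\delta})$, and $\vartheta\sqrt K\lesssim1$. So the expression in braces is $O(\sqrt{\log n/\delta})$, and

$$\|x^{(K-1)}-\mathbf 1\|_\infty\lesssim\epsilon.$$

For $k=K$, each of these bounds gains a factor $\vartheta$. Thus all terms of (C.6) other than $m=K$ sum to

$$O\big(\epsilon\sqrt{R_{ij}\log n/\delta}\big)=O\big(\delta\sqrt{R_{ij}}\big).$$

*Step 4: the last fold.* Put $u=\mathcal I_K^+a$. By (C.5), $\|u_{KK}-u\|_{\mathcal L}\lesssim\epsilon\sqrt{R_{ij}}$. The weights equal the oracle weights up to a factor $1+O(\epsilon)$. Therefore

$$u_{KK}^\top\Xi_{(K)}x^{(K-1)}-u^\top U_K$$

is, given the earlier folds, a sum of independent centered terms bounded by $C(|u_{KK}-u|_l+\epsilon|u|_l)$. By (A.4), it is $O(\epsilon\sqrt{R_{ij}\log n})=O(\delta\sqrt{R_{ij}})$ with high probability. We have shown that

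$$a^\top x^{(K)}=a^\top\mathcal I_K^+U_K+O\big(\delta\sqrt{R_{ij}}\big).$$

Another use of (A.4) gives $|a^\top x^{(K)}|\lesssim\sqrt{R_{ij}\log n}$. Hence $\|x^{(K)}-\mathbf 1\|_\infty\lesssim\epsilon$ and $v_K>0$. Taking logarithms multiplies $a^\top x^{(K)}$ by $1+O(\epsilon)$, which costs only $O(\delta\sqrt{R_{ij}})$. This proves the expansion, and also $\|\hat\theta-\theta^*\|_\infty\lesssim\sqrt{R\log n}$.

If $\lambda\gg\log^2n$, then $\delta\to0$. Given the split, the leading term has variance $a^\top\mathcal I_K^+a=(1+O(\delta))\,a^\top\mathcal I^+a\asymp R_{ij}$. Lindeberg's theorem applies as in Section B.3. $\square$

## Appendix D. Proof for Ranking Inference (Section 4.3)

We use three facts, for which see Chernozhukov et al. (2022). They concern the maximum coordinate of a centered vector in $\mathbb R^p$ with unit coordinate variances.

1. If the vector is a sum of $D$ independent centered vectors with entries bounded by $b$, its maximum is within Kolmogorov distance $C\{b^2\log^5(pD)\}^{1/4}$ of the Gaussian counterpart.
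2. If two such Gaussian vectors have covariances differing by at most $\Delta$ entrywise, their maxima are within Kolmogorov distance $C\sqrt\Delta\log p$.
3. The Gaussian maximum lies in any interval of length $s$ with probability at most $Cs\sqrt{\log p}$ (Nazarov's inequality).

Take the standardized linear terms of the differences with $m\in\mathcal M$ and $k\ne m$, together with their negatives. Then $p\le2n^2$. For $\hat\theta$, condition on the split.

As in Section B.3, $b\lesssim\sqrt R\lesssim\lambda^{-1/2}$. Plug-in stability gives $\Delta\lesssim\sqrt{\log n/\lambda}$ with high probability. The bounds in facts 1 and 2 therefore tend to zero.

The standardized remainders are uniformly $O(\delta)$ for $\hat\theta$ and $O(\beta\sqrt{n^\dagger})$ for $\tilde\theta$. Estimating the standard errors adds $O_P(\log n/\sqrt\lambda)$. All three are $o_P(1/\sqrt{\log n})$ under the hypotheses of Corollary 4.2. By fact 3,

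$$\mathbb P\Big(|\check\theta_k-\check\theta_m-(\theta_k^*-\theta_m^*)|\le\hat\sigma_{km}\mathcal Q\ \text{ for all }m\in\mathcal M,\ k\ne m\Big)\to1-\alpha.$$

On this event, every ordering counted in (3.2) is correct, so all the intervals cover. $\square$
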